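# Efficient Estimation in Semiparametric GARCH Models with Singular Innovation Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Drost and Klaassen (1997) showed that the autoregression parameters of a GARCH(1,1) model can be estimated adaptively when the innovation density has finite Fisher information. We study densities whose jumps, poles or zeros make the information infinite. We assume the strict stationarity condition and a known starting value. The density of the rescaled observations behaves like $|z|^a$, $-1<a<1$, near $k$ nonzero points, up to a polynomial remainder, and is smoother elsewhere.

We obtain the exact local asymptotic minimax bounds for quadratic loss, both for known and for unknown shape of the density. One estimator, which uses neither the density nor $a$ and $k$, converges at rate $n^{1/(1+a)}$ and attains the semiparametric bound. The two bounds coincide for $k\le2$ and differ in every direction for $k\ge3$. Within this class, adaptive estimation is therefore possible if and only if there are at most two leading singularities. No further moment condition and no preliminary estimator is assumed.

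Keywords: adaptivity, GARCH, nonregular models, Pitman estimator, Poisson experiments.

## 1 Introduction.

The models of Engle (1982) and Bollerslev (1986) describe how volatility evolves, but they offer little guidance on the law of the innovations. It is natural to leave that law unspecified and to ask how much precision is lost. Linton (1993) answered this question for ARCH models. For GARCH(1,1), Theorem 3.1 of Drost and Klaassen (1997) [DK from now on] shows that nothing is lost for the autoregression parameters, provided location and scale are treated as nuisance parameters. A general time-series theory is given by Drost, Klaassen, and Werker (1997), and local asymptotic normality without stationarity is studied by Francq and Zakoïan (2013).

These results need finite Fisher information. This excludes uniform, exponential and Pareto innovations. It also excludes chi-squared innovations with few degrees of freedom, although DK use the chi-squared family in their simulations. For such laws the likelihood is not asymptotically Gaussian, and the orthogonality of scores that explains adaptivity is no longer available.

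When the density is known, the theory for i.i.d. observations is in Chapters V and VI of Ibragimov and Has'minskii (1981) [IH from now on]. Hirano and Porter (2003) and Chernozhukov and Hong (2004) establish efficiency of Bayes estimators in parametric regressions with jumps. For unknown densities, the closest work concerns rates. Smith (1994) treats regression with one-sided errors. Lai and Lee (2008) and Kao, Xu, and Zhang (2024) choose an $L_p$ loss from the data. Compton and Valiant (2025) attain the Hellinger two-point rate up to logarithms for centered mixtures of symmetric log-concave densities. Wang and Gao (2026) obtain instance-optimal rates for symmetric log-concave location models, and Compton and Schramm (2026) study adaptive linear regression.

Adaptivity in the sense of DK asks for more than a rate: the asymptotic risk itself must equal the parametric bound. We settle this question, for quadratic loss, for the class of power singularities in Assumption B′ below. We find the semiparametric bound and attain it, and we prove that it equals the parametric bound exactly when there are at most two leading singularities. To our knowledge, neither the efficient estimator nor this criterion is available in the literature.

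Several of our tools are borrowed. The passage from likelihood ratios to posterior means, and the Bayes argument for the lower bound, follow Sections I.9 and I.10 of IH. A likelihood that keeps only the observations near a singular point goes back to Hall (1982). Comparing local counts over many scales is in the spirit of Compton and Valiant (2025), and our instruments are in the spirit of Bierens (1990). The bound on the volatility weights is (A.7) of DK.

Section 2 describes the limit experiment and compares the two bounds. Section 3 constructs the estimator. Examples are in Section 4 and conclusions in Section 5. The proofs are collected in the Appendix.

## 2 Limit Experiment and Asymptotic Bounds.

We use the parametrization of DK. Let $\varepsilon_t$ be i.i.d. with density $g$, put $\xi_t=\mu+\sigma\varepsilon_t$, and let
$$y_t=h_t^{1/2}\xi_t,\qquad h_t=1+\beta h_{t-1}+\alpha y_{t-1}^2, \tag{2.1}$$
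with $\alpha,\beta,\sigma>0$. We observe $y_1,\dots,y_n$. The starting value, which is observed in DK, is taken to be a known constant $h_1>0$. The parameter of interest is $\nu=(\alpha,\beta)'$, with true value $\nu_0$. We write $p$ for the density of $\xi$.

ASSUMPTION A $\quad E\ln(\beta_0+\alpha_0\xi^2)<0$.

This is the strict stationarity condition of Nelson (1990). The next condition replaces Assumption B of DK, which asks for finite Fisher information. For $\lambda\in\mathbb R^2$, let $p_\lambda$ be the density of $\xi+\lambda_1+\lambda_2\xi$.

ASSUMPTION B′ There are $a\in(-1,1)$, nonzero points $c_1<\dots<c_k$ with $k\ge1$, and constants $A_i^\pm\ge0$ such that $A_i^++A_i^->0$, and $A_i^+\ne A_i^-$ if $a=0$, with the following property. Put
$$\kappa=1+a,\qquad \varphi_i(z)=A_i^\pm|z|^a\quad\text{for }\pm z>0 .$$
For some $\gamma\in(0,2-\kappa]$ and $C<\infty$,
$$\int_{-r}^r\big\{\sqrt{p(c_i+z)}-\sqrt{\varphi_i(z)}\big\}^2dz\le Cr^{\kappa+\gamma},\qquad 0<r\le1, \tag{2.2}$$
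$$\int_{\min_i|x-c_i|\ge\rho}(\sqrt{p_\lambda}-\sqrt p)^2dx\le C|\lambda|^\kappa(|\lambda|/\rho)^\gamma,\qquad C|\lambda|\le\rho\le1. \tag{2.3}$$

We call $c_1,\dots,c_k$ the leading singularities. Condition (2.3) allows weaker ones elsewhere. Taking $\rho=C|\lambda|$ and bounding the remaining mass by (2.2) gives
$$\int(\sqrt{p_\lambda}-\sqrt p)^2\le C|\lambda|^\kappa . \tag{2.4}$$

Put $\delta_n=n^{-1/\kappa}$. For $w=(u,v)\in\mathbb R^2\times\mathbb R^k$ we consider two families of local alternatives $P_{n,w}$. In both, the autoregression parameter is $\nu_n=\nu_0+\delta_nu$ and the singularities move to $c_i+\delta_nv_i$. We call $P_{n,0}$ the null law.

**I.** *The shape $g$ is known.* Only $\mu$ and $\sigma$ can change, so $\xi$ is replaced by $\xi+\delta_n(\lambda_1+\lambda_2\xi)$. Then $v$ ranges over
$$L_0=\{(\lambda_1+\lambda_2c_i)_{i\le k}:\lambda\in\mathbb R^2\}.$$
For given $v$ we take the shortest such $\lambda$. Note that $\dim L_0=\min(k,2)$.

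**II.** *The shape $g$ is unknown.* Choose nonnegative Lipschitz functions $\chi_0,\dots,\chi_k$ with $\sum\chi_i^2=1$, where $\chi_1,\dots,\chi_k$ have disjoint compact supports and $\chi_i=1$ near $c_i$. Replace $\xi$ by $\xi+\delta_nv_J$, where $v_0=0$ and $P(J=i\mid\xi)=\chi_i(\xi)^2$. Now $v$ ranges over all of $\mathbb R^k$.

In II the root of the new density is the Euclidean norm of the translates $(\chi_i\sqrt p)(\cdot-\delta_nv_i)$. Since the norm is Lipschitz, these densities again satisfy Assumption B′ for large $n$.

Let $h_t(\nu)$ be computed from the data by the recursion in (2.1), and put
$$\ell_t(\nu)=\tfrac12\ln h_t(\nu),\qquad q_t(\nu)=\nabla\ell_t(\nu),\qquad X_t(\nu)=y_t/h_t^{1/2}(\nu).$$
Let $Q$ be the law of the stationary version of $q_t(\nu_0)$.

In the limit experiment one observes independent Poisson processes $\Pi_1,\dots,\Pi_k$ on $\mathbb R^2\times\mathbb R$, with intensities
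$$Q(dq)\,\varphi_i\{z-s_i(q,w)\}\,dz,\qquad s_i(q,w)=c_iq'u+v_i .$$
With $D_M=\{(q,z):|z|\le M(1+|q|)\}$, define
$$Z^M(w)=\prod_{i=1}^k\Big[\prod_{(q,z)\in\Pi_i\cap D_M}\frac{\varphi_i(z-s_i)}{\varphi_i(z)}\Big]\exp\Big[-\int_{D_M}\{\varphi_i(z-s_i)-\varphi_i(z)\}\,dz\,Q(dq)\Big]. \tag{2.5}$$
This is the likelihood ratio of $w$ against $0$ for the processes restricted to $D_M$. By martingale convergence, under $w=0$ it tends a.s. to the full likelihood ratio $Z(w)$ as $M\to\infty$ through the integers. Here and below, a likelihood ratio is the density of the absolutely continuous part.

For a linear subspace $L\subset\mathbb R^k$, define, under $w=0$, Pitman's estimator and its risk by
$$\hat u(L)=\frac{\int_{\mathbb R^2\times L}uZ(w)\,dw}{\int_{\mathbb R^2\times L}Z(w)\,dw},\qquad V(L)=E\,\hat u(L)\hat u(L)'. \tag{2.6}$$
Proposition A.6 shows that these are well defined and finite. For estimators $T=(T_n)$ and a unit vector $e$, the local asymptotic minimax risk along either family is
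$$\mathcal R(T,e)=\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|w|\le R}E_{n,w}\big[\{\delta_n^{-1}e'(T_n-\nu_n)\}^2\wedge4R^2\big].$$

**Theorem 2.1 (Lower Bounds)** *Under Assumptions* A *and* B′*, every sequence of estimators satisfies*
$$\mathcal R_{\rm I}(T,e)\ge e'V(L_0)e,\qquad \mathcal R_{\rm II}(T,e)\ge e'V(\mathbb R^k)e .$$

We call $e'\nu$ *adaptively estimable* if an estimator that does not use $g$ has risk $e'V(L_0)e$ along both families. The next theorem compares the two bounds.

**Theorem 2.2** *Under Assumptions* A *and* B′*, the matrix $V(\mathbb R^k)-V(L_0)$ is zero if $k\le2$ and positive definite if $k\ge3$.*

The first statement is immediate, because location and scale can move two points independently. The second says that nothing takes over the role that orthogonality plays in the regular case. Any knowledge of the relative position of three singularities improves the estimation of both $\alpha$ and $\beta$.

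## 3 Adaptive Estimators.

The estimator has four steps. The first three use only $y_1,\dots,y_m$, where $m=\lceil n/\ln n\rceil$. Minimizers are chosen measurably. If a step is not well defined, the estimator is given an arbitrary value.

**Step 1: an initial estimator.** Let $I_{1t},I_{2t},\dots$ enumerate the sines and cosines of the finite rational linear combinations of $y_{t-1},y_{t-2},\dots$, with $y_t=0$ for $t\le0$. Let $\Gamma_m(\nu)\in\ell^2$ have as its $l$-th coordinate $2^{-l}$ times the sample covariance of $I_{lt}$ and $X_t^2(\nu)/\{1+X_t^2(\nu)\}$. Choose $\bar\nu\in\Theta=(0,\infty)\times(0,1)$ to minimize
$$\|\Gamma_m(\nu)\|+m^{-1/2}\{\alpha+\alpha^{-1}+\beta^{-1}+(1-\beta)^{-1}\}.$$

**Step 2: the number and shape of the singularities.** Let $\hat P$ be the empirical law of the residuals $X_t(\bar\nu)$. With $r_0=n^{-1/10}$ and $\rho_0=n^{-1/20}$, put
$$\hat D(x)=\big|\hat P[x-r_0,x)^{1/2}-\hat P[x,x+r_0)^{1/2}\big|.$$
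Let $\bar c_1<\dots<\bar c_{\hat k}$ be a maximal subset of $\{x:\hat D(x)\ge\sup\hat D/\ln n\}$ whose points are more than $\rho_0$ apart. Define
$$\hat\kappa=\log_2\frac{\hat P[\bar c_1-2\rho_0,\bar c_1+2\rho_0)}{\hat P[\bar c_1-\rho_0,\bar c_1+\rho_0)},$$
$$\hat A_i^+=\hat\kappa\rho_0^{-\hat\kappa}\hat P[\bar c_i,\bar c_i+\rho_0),\qquad \hat A_i^-=\hat\kappa\rho_0^{-\hat\kappa}\hat P[\bar c_i-\rho_0,\bar c_i).$$
Put $\hat\varphi_i(z)=\hat A_i^\pm|z|^{\hat\kappa-1}$ for $\pm z>0$, and $\hat\delta=n^{-1/\hat\kappa}$.

**Step 3: localization.** Fix a smooth function $\psi_0\ge0$ supported in $[-1,1]$ with $\psi_0(0)>0$. Put $\psi(z)=(\psi_0(z+2),\psi_0(z),\psi_0(z-2))'$ and $\bar q_t(\nu)=(1,q_t(\nu)')'$, and define
$$G_{ir}(\nu,c)=\frac1m\sum_{t=1}^m\bar q_t(\nu)\Big\{r^{-\hat\kappa}\psi\Big(\frac{X_t(\nu)-c}{r}\Big)-\int\psi\hat\varphi_i\Big\}'.$$
For each $i$, minimize $\max_r|G_{ir}(\nu,c)|$ over $|\nu-\bar\nu|+|c-\bar c_i|\le n^{-1/15}$. The maximum is over the integer powers of two in $[(\ln n/m)^{1/\hat\kappa},\rho_0]$. Let $\tilde c_i$ be the minimizing $c$, and let $\tilde\nu$ be the minimizing $\nu$ for $i=1$.

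**Step 4: a censored posterior mean.** Put $K=\exp\{(\ln n)^{1/3}\}$ and $W=\exp\{(\ln n)^{1/2}\}$. Let $\mathcal T$ consist of the times $m<t\le n$ for which $|\nabla\ell_t|+|\nabla^2\ell_t|\le K$ on the ball of radius $\hat\delta K$ around $\tilde\nu$. Write
$$q_t=q_t(\tilde\nu),\qquad z_{it}=\{X_t(\tilde\nu)-\tilde c_i\}/\hat\delta,\qquad s_{it}(w)=\tilde c_iq_t'u+v_i .$$
The $i$-th *window* is the set $|z_{it}|\le W$. Let $\Lambda_n(w)$ be the product over $t\in\mathcal T$ of
$$\begin{cases}\hat\varphi_i\{z_{it}-s_{it}(w)\}&\text{if observation $t$ lies in window }i,\\[2pt] 1-n^{-1}\sum_i\int_{-W}^W\hat\varphi_i\{z-s_{it}(w)\}\,dz&\text{if it lies in no window.}\end{cases}$$
The estimator is
$$\hat\nu_n=\tilde\nu+\hat\delta\,\frac{\int_{|w|\le K}u\,\Lambda_n(w)\,dw}{\int_{|w|\le K}\Lambda_n(w)\,dw}. \tag{3.1}$$

**Theorem 3.1** *Let Assumptions* A *and* B′ *hold.*

*(i) Along either family and for every bounded sequence $w_n$,*
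$$n^{1/\kappa}(\hat\nu_n-\nu_n)\xrightarrow{D}\hat u(\mathbb R^k)\quad\text{under }P_{n,w_n}.$$
*Hence $\hat\nu_n$ attains the semiparametric bound of Theorem 2.1.*

*(ii) If $g$ is known, some estimator has limit $\hat u(L_0)$ in the same sense along family* I*. Hence the parametric bound is attained as well.*

*(iii) If $k\le2$, then $\hat\nu_n$ is adaptive for $\alpha$ and $\beta$. If $k\ge3$, no nonzero linear combination of $\alpha$ and $\beta$ is adaptively estimable.*

It is not necessary to know whether the density is regular or singular. Use the estimator of DK if $\sup\hat D\le r_0\ln n$, and use (3.1) otherwise. Under the assumptions of DK, (2.4) holds with $\kappa=2$, and the proof of Proposition A.3 gives $\sup\hat D=O_P(r_0)$. Under Assumption B′ the same proof shows that $\sup\hat D$ is of exact order $r_0^{\kappa/2}$. The combined estimator therefore satisfies both Theorem 3.1 of DK and Theorem 3.1(i) above, each under its own assumptions.

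## 4 Examples.

Suppose that $\sqrt p$ is locally absolutely continuous off a finite set, and that $(1+x^2)\{(\sqrt p)'\}^2$ is integrable outside every neighborhood of that set. On each side of each exceptional point $c$, let $p(c+z)$ be either zero or $|z|^{a'}$ times a function that is positive and continuously differentiable up to $c$. Ignore the points where $p$ is continuous and positive, and let $a$ be the smallest remaining exponent.

If $a<1$ and the points with exponent $a$ are nonzero, Assumption B′ holds. Indeed, (2.2) follows by expansion. Integrating the derivative of $\sqrt p$ shows that the leading points contribute $O(|\lambda|^2\rho^{a-1})$ to (2.3). A point with exponent $a'>a$ contributes $O\{|\lambda|^{1+a'}+|\lambda|^2\ln(1/|\lambda|)\}$.

In the table, location and scale are such that no leading singularity of $p$ lies at zero, and Assumption A is in force.

| Innovation law | $k$ | Rate | Adaptive |
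|---|---|---|---|
| Chi-squared, $d=1,2,3$ degrees of freedom | 1 | $n^{2/d}$ | yes |
| Pareto, half-Cauchy | 1 | $n$ | yes |
| Uniform | 2 | $n$ | yes |
| Beta$(b,b)$, $0<b<2$ | 2 | $n^{1/b}$ | yes |
| Mixture of uniforms on $[0,1]$ and $[0,2]$ | 3 | $n$ | no |

For a single jump from zero to height $A$ at $c$, the limit law is explicit. Let $(q_j,z_j)$ be the points of $\Pi_1$ and let $q_*$ be the mean of $Q$. Integrating $v$ out of (2.5) shows that $\hat u$ is the mean of the random density proportional to
$$\exp\Big[A\min_j\{z_j-c(q_j-q_*)'u\}\Big].$$

## 5 Conclusions.

For the power singularities of Assumption B′, the adaptivity theorem of DK remains true at the faster rate and with the exact quadratic risk, as long as there are at most two leading singularities. With three or more it fails, and (3.1) attains the best risk that is still possible.

We have not treated the borderline exponent $a=1$, leading cusps at which the density is positive, a leading singularity at zero, or higher-order models. The results are asymptotic, and the tuning constants of Section 3 were chosen for the proofs.

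## A Appendix.

The letters $C$ and $b$ denote large and small positive constants, which may depend on $\nu_0$, $p$ and a bound for the local parameter. We write "w.h.p." for "with probability tending to one".

**Proposition A.1** *Let Assumption* A *hold and let $w_n$ be bounded. There are a ball $U$ around $\nu_0$ and predictable variables $S_t\ge1$ that bound the derivatives of $\ell_t$ of orders one to three on $U$, with $E_{n,w_n}S_t^{200}\le C$ for large $n$. Under the null law, $S_t$ is stationary and ergodic. If $\nu_n^*\to\nu_0$ in probability and $F$ is continuous with at most quadratic growth, then*
$$n^{-1}\sum_{t=1}^nF\{q_t(\nu_n^*)\}\xrightarrow{P}\int F\,dQ .$$
*Moreover, $Q$ gives no mass to any line.*

PROOF: Write $h_t(\nu)=\sum_{i<t}\beta^ie_i(\alpha)$, with $e_i=1+\alpha y_{t-1-i}^2$ for $i\le t-2$ and $e_{t-1}=h_1$. At the true parameter $(\alpha_n,\beta_n)$, the weights $\omega_i=\beta_n^ie_i(\alpha_n)/h_t$ sum to one. Since $h_t\ge h_{t-1}(\beta_n+\alpha_n\xi_{t-1}^2)$,
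$$\omega_i\le\beta_n^ih_{t-i}/h_t\le\prod_{l=1}^id_{t-l},\qquad d_t=\frac{4\beta_0}{4\beta_0+\alpha_0\xi_t^2}.$$

Put $\vartheta=\ln(\beta/\beta_n)$. Each derivative of $h_t(\nu)$ of order at most three, divided by $h_t(\nu)$, is bounded by
$$C\sum_i(1+i)^3e^{\vartheta i}\omega_i\Big/\sum_ie^{\vartheta i}\omega_i .$$
This ratio increases with $\vartheta$. For $\vartheta\le\vartheta_0$, where $\vartheta_0>0$, it is therefore at most $S_t^\circ=C\sum_{i\ge0}(1+i)^3e^{\vartheta_0i}\prod_{l\le i}d_{t-l}$. The $d_t$ are independent, and $\|d_t\|_{600}$ stays below a constant smaller than one. For small $\vartheta_0$, Minkowski's inequality bounds $\|S_t^\circ\|_{600}$. Take $S_t=C(S_t^\circ)^3$.

Couple the perturbed innovations with the original ones, so that they differ by at most $C\delta_n(1+|\xi_t|)$. A superscript $s$ denotes the stationary solution under the null law. Iteration expresses $h_t$ as a sum of products of the factors $\beta_n+\alpha_n\xi_{t-l}^2$. For large $n$ these factors are dominated by i.i.d. variables with negative logarithmic mean. Hence $h_t-h_t^s\to0$ in probability as $n,t\to\infty$. In
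$$2q_t(\nu_n)=\sum_{i\le t-2}\beta_n^i\frac{h_{t-1-i}}{h_t}(\xi_{t-1-i}^2,1)'$$
the $i$-th term is at most $C\prod_{l\le i}d_{t-l}$. Thus $q_t(\nu_n)-q_t^s\to0$ in probability too. The bound by $S_t$ and the ergodic theorem now give the law of large numbers.

Finally, let $u\ne0$ and $x\in\mathbb R$, and put $Y_t=h_t^s(2u'q_t^s-x)$. Then
$$Y_t=\beta_0Y_{t-1}+(u_1-x\alpha_0)h_{t-1}^s\xi_{t-1}^2+u_2h_{t-1}^s-x .$$
If $u_1\ne x\alpha_0$, then $Y_t$ is a nonconstant affine function of $\xi_{t-1}^2$ given the earlier innovations. If $u_1=x\alpha_0$ and $u_2\neq0$, the same holds with $\xi_{t-2}^2$. In the remaining case $Y_t=-x/(1-\beta_0)\ne0$. In all cases $P(Y_t=0)=0$. □

**Proposition A.2** *Under Assumption* A *and the null law, $\bar\nu-\nu_0=O_P(m^{-1/2})$.*

PROOF: The increments of $\ln h_t^s$ lie between $\ln\beta_0$ and $\ln(1+\beta_0+\alpha_0\xi_t^2)$, so they are integrable. The ergodic theorem gives $\ln h_t^s=o(|t|)$ a.s. Hence
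$$h_t^s(\nu)=\sum_{i\ge0}\beta^i\{1+\alpha(y_{t-1-i}^s)^2\}$$
is finite and smooth on $\Theta$. The difference $h_t-h_t^s$ tends to zero exponentially fast. So do $\ell_t-\ell_t^s$ and its gradient, uniformly on compact subsets of $\Theta$.

By the uniform ergodic theorem, $\Gamma_m\to\Gamma$ uniformly on compact sets, and the derivatives converge uniformly near $\nu_0$. Here
$$\Gamma_l(\nu)=2^{-l}\operatorname{Cov}\big[I_{lt}^s,\;F\{\ell_t^s(\nu)-\ell_t^s(\nu_0)\}\big],\qquad F(x)=E\frac{\xi^2}{e^{2x}+\xi^2},$$
and $F$ has a strictly negative derivative.

The instruments span a dense subspace of the square integrable functions of the past. Hence $\Gamma(\nu)=0$ forces $h_t^s(\nu)=xh_t^s$ for some constant $x$. The two recursions then give
$$(\alpha-x\alpha_0)h_t^s\xi_t^2=x-1+x(\beta_0-\beta)h_t^s .$$
Since $\xi_t^2$ and $h_t^s$ are independent and nondegenerate, $x=1$ and $\nu=\nu_0$. Likewise the derivative of $\Gamma$ at $\nu_0$ is injective, because $u'q_t^s$ is not constant for $u\ne0$.

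At $\nu_0$, martingale orthogonality bounds the $L_2$-norm of each sample covariance by $2m^{-1/2}$. Comparing the criterion at $\bar\nu$ and $\nu_0$ shows that $\bar\nu$ is tight in $\Theta$ and that $\|\Gamma_m(\bar\nu)\|=O_P(m^{-1/2})$. Consistency follows, and injectivity of the derivative gives the rate. □

From now on Assumptions A and B′ are in force.

**Proposition A.3** *Under the null law there is $\eta>0$ such that w.h.p. $\hat k=k$ and*
$$|\hat\kappa-\kappa|+\sum_{i,\pm}|\hat A_i^\pm-A_i^\pm|\le n^{-\eta},\qquad|\tilde\nu-\nu_0|+\sum_i|\tilde c_i-c_i|\le\delta_n(\ln n)^{3/\kappa}. \tag{A.1}$$

PROOF: *Step 2.* W.h.p. $\max_{t\le n}S_t\le n^{1/100}$. By Proposition A.2, each residual then differs from $\xi_t$ by a factor between $\exp(-n^{-1/3})$ and $\exp(n^{-1/3})$, w.h.p. By (2.4), such a rescaling changes the distribution function by $O(n^{-\kappa/6})$. Hence $\hat P$ estimates all interval probabilities with uniform error $O_P(n^{-\kappa/6})$. If $D$ is the population version of $\hat D$, then $\sup|\hat D-D|=O_P(n^{-\kappa/12})$, which is polynomially smaller than $r_0^{\kappa/2}$.

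The triangle inequality in $L_2[x-r_0,x)$, with (2.3) and (2.4), gives $D^2\le Cr_0^\kappa$ everywhere. It also gives $D^2\le Cr_0^\kappa(r_0/\rho)^\gamma$ at distance at least $\rho\ge Cr_0$ from all $c_i$. By (2.2), $D^2\ge br_0^\kappa$ at $c_i$ if $a=0$, and at one of $c_i\pm r_0$ if $a\neq0$.

Thus w.h.p. the thresholded set contains a point near each $c_i$ and lies within $r_0(\ln n)^{3/\gamma}$ of these points. So $\hat k=k$ and $|\bar c_i-c_i|\le n^{-1/10+o(1)}$. By (2.2), each interval probability used for $\hat\kappa$ and $\hat A_i^\pm$ equals the corresponding integral of $\varphi_i$ up to $O_P(\rho_0^\kappa n^{-2\eta})$, for small $\eta$. This proves the first bound.

*Step 3.* Fix $i$ and put $\theta=(c-c_i,\,c_i(\nu-\nu_0)')'$. Consider $|\theta|\le r$, for powers of two $r$ with $\ln n/(2m)\le r^\kappa$ and $r\le\rho_0$. W.h.p. these scales include those of Step 3, and $r^{\hat\kappa-\kappa}\to1$ uniformly over them. We may insert the predictable indicators $1\{S_t\le n^{1/100}\}$ in all sums.

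Let $N_r$ be the sum of the terms $\bar q_t\psi'$, each centered at its conditional mean. The derivatives of one term with respect to $\theta/r$, of order at most two, are bounded by $CS_t^31\{|\xi_t-c_i|\le CS_tr\}$. Their conditional second moments are at most $CS_t^8r^\kappa$. On the unit ball of $\mathbb R^3$, the supremum norm is bounded by the Sobolev norm of order two. Martingale orthogonality therefore gives
$$E\sup_{|\theta|\le r}|N_r|^2\le Cmr^\kappa .$$
Summing over $r$ shows that $\max_r\sup_\theta|N_r|/(mr^\kappa)=O_P\{(\ln n)^{-1/2}\}$.

Put $\Psi(x)=\int\psi(z-x)\varphi_i(z)\,dz$ and $\Delta_t=\ell_t(\nu)-\ell_t(\nu_0)$. By (2.2), the conditional mean of $\psi\{(X_t(\nu)-c)/r\}$ is
$$(re^{\Delta_t})^\kappa\,\Psi\{(c-e^{-\Delta_t}c_i)/r\}+O\{(S_tr)^{\kappa+\gamma/2}\}.$$
The argument of $\Psi$ equals $\bar q_t'\theta/r+O(S_t^2r)$. The first two derivatives of $\Psi$ grow at most linearly. Hence, uniformly in $r$ and $|\theta|\le r$,
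$$G_{ir}=\Big(\frac1m\sum_t\bar q_t\bar q_t'\Big)\frac\theta r\,\dot\Psi(0)'+O(|\theta/r|^2)+o_P(1),$$
where w.h.p. the $O$-term has a fixed constant.

The matrix in parentheses has a positive definite limit by Proposition A.1. Also $\dot\Psi(0)\ne0$. For $a=0$ its middle coordinate is $(A_i^+-A_i^-)\psi_0(0)$. For $a\ne0$, the outer coordinate on a side with $A_i^\pm>0$ is nonzero.

Consequently, for some $b,b'>0$, w.h.p. $|G_{ir}|\ge b'$ whenever $br/2\le|\theta|\le br$. At $\theta=0$, which w.h.p. lies in the search region, the criterion is $o_P(1)$. These annuli cover the search region except for $|\theta|\le(\ln n/m)^{1/\hat\kappa}$. The minimizer lies in this last set w.h.p., which proves the second bound. □

The next proposition records standard facts about Hellinger processes [cf. Chapters IV and V of Jacod and Shiryaev (2003)].

**Proposition A.4** *Let two laws $P,P'$ of a finite sequence have conditional densities $f_t,f_t'$. Put $H=\sum_t\int(\sqrt{f_t}-\sqrt{f_t'})^2$, and let $\|\cdot\|$ denote total variation distance. For $x>0$:*

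*(i) if $H\le x$ surely, then $\|P-P'\|\le\sqrt x$;*

*(ii) $\|P-P'\|\le P(H>x)+2\sqrt x$;*

*(iii) $E_P[(dP'/dP)^{1/2}1\{H\ge x\}]\le e^{-x/2}$.*

PROOF: Put $a_t=\int\sqrt{f_tf_t'}$. The products of the variables $\sqrt{f_t'/f_t}\,/a_t$ form a nonnegative $P$-supermartingale, with mean one if all $a_t>0$. Since $1-H/2\le\prod a_t\le e^{-H/2}$, we obtain (iii). In case (i) we obtain a Hellinger affinity of at least $1-x/2$, which gives the claim. For (ii), follow $P'$ until the predictable partial sums of $H$ would exceed $x$, follow $P$ afterwards, and apply (i) to this law. □

By (2.4) and Proposition A.1, the squared conditional Hellinger distance between $P_{n,w_n}$ and the null law is at most $CS_t^2/n$ at time $t$. For family II this uses
$$|\sqrt{p_n}-\sqrt p|\le\sum_i|\sqrt p(\cdot-\delta_nv_i)-\sqrt p|+C\delta_n\sqrt p, \tag{A.2}$$
where $p_n$ is the perturbed density. The two laws of the first $m$ observations therefore merge in total variation, so Proposition A.3 also holds under $P_{n,w_n}$.

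In what follows, the preliminary values are any functions of $y_1,\dots,y_m$ that satisfy $\hat k=k$ and (A.1) surely. We can arrange this by substituting the true values on an event of vanishing probability. We also remove from $\mathcal T$ the times with $\sum_{m<j\le t}|q_j|^2>C_0n$, where $C_0>\int|q|^2dQ$. W.h.p. there are no such times. The law of large numbers in Proposition A.1 remains true for sums over $\mathcal T$.

We now define auxiliary laws $P_w^*$, where $w$ may depend on $y_1,\dots,y_m$ and $|w|\le3K$.

- For $t\notin\mathcal T$, the observation $y_t$ has its null conditional law.
- For $t\in\mathcal T$, the variable $z_{it}$ has conditional density $\hat\varphi_i\{z-s_{it}(w)\}/n$ on $[-W,W]$. Outside the windows we use the null conditional density, rescaled to give total mass one.

By construction, $\Lambda_n$ is an exact likelihood for this family. For a local alternative $w_n=(u_n,v_n)$, put
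$$\tilde w=\hat\delta^{-1}\big(\nu_n-\tilde\nu,\;(c_i+\delta_nv_{ni}-\tilde c_i)_{i\le k}\big).$$
By (A.1), $\hat\delta/\delta_n\to1$ and $|\tilde w|=o(K)$.

**Proposition A.5** *For bounded $w_n$ and either family, $\|P_{n,w_n}-P^*_{\tilde w}\|\to0$.*

PROOF: We show that the sum $H$ of Proposition A.4 tends to zero in $P_{n,w_n}$-probability. The times outside $\mathcal T$ contribute, w.h.p., at most
$$Cn^{-1}\sum_tS_t^2\,1\{t\le m\text{ or }2S_t>K\}=o_P(1).$$

Let $t\in\mathcal T$ and $\Delta_t=\ell_t(\nu_n)-\ell_t(\tilde\nu)$. The variable $X_t(\tilde\nu)$ is $e^{\Delta_t}$ times the innovation, and $|\Delta_t|\le\hat\delta K^2$. Its conditional density has its $i$-th singularity at
$$e^{\Delta_t}(c_i+\delta_nv_{ni})=\tilde c_i+\hat\delta s_{it}(\tilde w)+O(\delta_n^2K^4).$$
Inside window $i$ we make four successive replacements. Their squared Hellinger costs are as follows.

1. Replacing the density by its power approximation costs $O\{(W\delta_n)^{\kappa+\gamma}\}$, by (2.2).
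2. Dropping the scale factors costs $O\{\delta_n^2K^4(W\delta_n)^\kappa\}$, by homogeneity of $\varphi_i$.
3. Dropping the remainder in the position costs $O\{(\delta_n^2K^4)^\kappa\}$, because
$$\int\{\sqrt{\varphi_i(z-s)}-\sqrt{\varphi_i(z)}\}^2dz=C(\varphi_i)|s|^\kappa,\qquad0<C(\varphi_i)<\infty. \tag{A.3}$$
4. Replacing $\hat\delta^\kappa\varphi_i$ by $\hat\varphi_i/n$, in the coordinate $z$, costs $O(n^{-1-\eta}W^3\ln n)$, by (A.1).

All four are $o(1/n)$, because $K$ and $W$ are $n^{o(1)}$.

Outside the windows, the true and null conditional densities differ by the passage from $p$ to $p_n$ and by a rescaling of size $O(K\delta_n)$. After the change of variable by $e^{\Delta_t}$, this region is at distance at least $W\delta_n/2$ from all $c_i$. By (2.3) and (A.2), the cost is
$$O\{(K\delta_n)^\kappa(K/W)^\gamma\}=o(1/n).$$
The final normalization costs $O(W^4/n^2)$. All bounds are uniform in $t$. □

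**Proposition A.6** *Let $L\subset\mathbb R^k$ be a subspace, $\mathcal H=\mathbb R^2\times L$, and $Z_n(w)=\Lambda_n(\tilde w+w)/\Lambda_n(\tilde w)$. Under $P^*_{\tilde w}$,*
$$\int_{B}(1,u')Z_n(w)\,dw\xrightarrow{D}\int_B(1,u')Z(w)\,dw$$
*for every ball $B$ of $\mathcal H$. The same holds with $\mathcal H\cap\{|\tilde w+w|\le K\}$ on the left and $\mathcal H$ on the right. Moreover, $0<\int_{\mathcal H}Z<\infty$ a.s. The probability measure $\pi_{\mathcal H}$ with density proportional to $Z$ on $\mathcal H$ satisfies*
$$E\,\pi_{\mathcal H}(|w|>R)\le C\exp(-bR^\kappa). \tag{A.4}$$

PROOF: *Moment bounds.* For $t\in\mathcal T$, all shifts $s_{it}$ are $O(K^2)=o(W)$. The constant in (A.3) is continuous in $(a,A_i^\pm)$. The part of that integral outside the window is $O(s^2W^{\hat\kappa-2})$. The squared conditional Hellinger distance between $P_w^*$ and $P_{w'}^*$ is therefore bounded above and below by constant multiples of
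$$n^{-1}\sum_i|s_{it}(w-w')|^{\hat\kappa}.$$
The event of falling in no window contributes a term of smaller order.

By the definition of $\mathcal T$, the sum of these distances is surely at most $C|w-w'|^{\hat\kappa}$. By Proposition A.1, on an event $\Omega_n$ that holds w.h.p., it is at least $b|w-w'|^{\hat\kappa}$ for all $w,w'$. Here we use compactness of the unit sphere, $c_i\ne0$, and the fact that $Q$ charges no line. For $|w|,|w'|\le2K$, Proposition A.4 gives
$$E|Z_n(w)-Z_n(w')|\le C|w-w'|^{\kappa/4},\qquad E\{Z_n^{1/2}(w)1_{\Omega_n}\}\le Ce^{-b|w|^\kappa}. \tag{A.5}$$

*Finite-dimensional convergence.* Mark the observations in window $i$ by $(q_t,\,z_{it}-s_{it}(\tilde w))$. For fixed $M$ and large $n$, their compensator on $D_M$ is
$$n^{-1}\sum_{t\in\mathcal T}\delta_{q_t}(dq)\,\hat\varphi_i(z)\,dz .$$
It has bounded mass, its individual terms are uniformly small, and it converges weakly in probability to $Q(dq)\varphi_i(z)dz$.

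For bounded continuous $F\ge0$, divide each factor $e^{-F(\text{point at time }t)}$ by its conditional mean. The product is a bounded martingale, and the product of the conditional means converges to the Poisson Laplace functional. Hence the marked points in $D_M$ converge jointly to $\Pi_1,\dots,\Pi_k$ restricted to $D_M$.

Each window has conditional probability $O(W^2/n)$. Up to a factor $1+o_P(1)$, the observations in no window therefore contribute to $Z_n(w)$ the factor
$$\exp\Big[-n^{-1}\sum_{t,i}\int_{\text{window}}\{\hat\varphi_i(z-s_{it}(w))-\hat\varphi_i(z)\}\,dz\Big],$$
where $z$ is now the centered coordinate. The part of $Z_n(w)$ that comes from $D_M$ thus converges to $Z^M(w)$, jointly for finitely many $w$.

Outside $D_M$, with $M\ge C|w|$, we have $|s_{it}(w)|\le|z|/2$. The variable $\zeta=\hat\varphi_i(z-s_{it})/\hat\varphi_i(z)-1$ then satisfies $|\zeta|\le C|s_{it}/z|$ and $1+\zeta\ge1/2$. The compensator of $\sum\zeta^2$ is at most $C|w|^2M^{\hat\kappa-2}$. The logarithm of the remaining part of $Z_n(w)$ is the compensated sum of the $\zeta$, plus $O(\sum\zeta^2)$. It tends to zero in probability as $M\to\infty$, uniformly in $n$.

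This proves finite-dimensional convergence of $Z_n$ to $Z$. By Fatou's lemma, $Z$ satisfies (A.5) without the indicator.

*Integrals.* By the first bound in (A.5), integrals over balls are approximated in $L_1$ by Riemann sums, uniformly in $n$. This proves the first assertion.

Let $d=\dim\mathcal H$, and let $B$ be a unit cube at distance $R$ from the origin. Divide it into $N^d$ equal cubes and compare $Z_n$ with its values at their centers. By (A.5),
$$E\Big\{1_{\Omega_n}\Big(\int_BZ_n\Big)^{1/2}\Big\}\le CN^de^{-bR^\kappa}+CN^{-\kappa/8}.$$
Choosing $N=\lceil\exp\{bR^\kappa/(2d)\}\rceil$ gives the bound $Ce^{-b'R^\kappa}$. The same bound holds for $Z$. Summation over cubes makes the tails of the integrals uniformly negligible, which proves the second assertion.

Finally, $Z(0)=1$ and the first bound in (A.5), applied on a small ball, give $P(\int_{\mathcal H}Z<x)\le Cx^b$. Hence
$$E\pi_{\mathcal H}(B)\le Cx^b+x^{-1/2}E\Big(\int_BZ\Big)^{1/2}.$$
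Take $x=e^{-b'R^\kappa}$ and sum over cubes to obtain (A.4). □

PROOF OF THEOREM 2.1: Let $L$ be $L_0$ or $\mathbb R^k$, according to the family, and let $B_R$ be the centered ball of radius $R$ in $\mathcal H$. Projecting $\delta_n^{-1}e'(T_n-\nu_0)$ onto $[-R,R]$ does not increase the truncated loss, and it makes the truncation inactive.

Use the true values as preliminary values, so that $\tilde w=w$. By Proposition A.5 we may replace $P_{n,w}$ by $P_w^*$, uniformly on $B_R$. The maximal risk is at least the Bayes risk for the uniform prior on $B_R$, which is attained by the posterior mean. By Proposition A.6, the error of that posterior mean at an interior point $w$ converges in law to
$$\int_{B_R-w}e'u\,Z\Big/\int_{B_R-w}Z .$$
By (A.4), this tends to $e'\hat u(L)$ in probability as $R\to\infty$, uniformly in $|w|\le R-\sqrt R$. The prior mass of these points tends to one. Fatou's lemma completes the proof. □

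PROOF OF THEOREM 2.2: For $k\le2$ we have $L_0=\mathbb R^k$. Let $k\ge3$, fix $e\ne0$, and choose $\tau\ne0$ orthogonal to $L_0$. Let $\pi$ be the posterior on the whole space, let $(\hat u,\hat v)$ be its mean, and put
$$\mathcal C=\operatorname{Cov}_\pi(e'u,\tau'v).$$

*Reduction to $P(\mathcal C\ne0)>0$.* A translation of $w$ acts on the limit experiment by shearing the point processes. A change of measure therefore gives
$$E\big[Z(w)G\{Z(w+\cdot)/Z(w)\}\big]=E\big[G(Z)1\{Z(-w)>0\}\big]$$
for nonnegative functionals $G$. Let $F\ge0$ be a functional that is unchanged when $Z$ is multiplied by a constant. Take $G=F(Z)Z(-w)/\int_{\mathcal H}Z$ and integrate over $w\in\mathcal H$. This yields
$$EF(Z)=E\int F\{Z(w+\cdot)\}\,\pi_{\mathcal H}(dw), \tag{A.6}$$
and the identity extends to integrable $F$.

Apply (A.6) with $\mathcal H=\mathbb R^2\times L_0$. It shows that $E\{J\,e'\hat u(L_0)\}=0$ for every square integrable $J$ that is invariant under translations in $\mathcal H$. Both $J_1=e'\{\hat u-\hat u(L_0)\}$ and $J_2=\operatorname{sign}(\mathcal C)\,\tau'\hat v$ are of this kind. Therefore
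$$e'\{V(\mathbb R^k)-V(L_0)\}e=EJ_1^2,\qquad EJ_1J_2=E(J_2\,e'\hat u)=E|\mathcal C|.$$
The last equality is (A.6) for the whole space. It remains to show that $\mathcal C$ is not a.s. zero.

*Adding points.* Suppose that $\mathcal C=0$ a.s. After relabeling, and reflecting the first process if necessary, we may assume that $\tau_1\ne0$ and $A_1^+\ge A_1^-$. Write $\theta=(u,v_1)$ and $s(q,\theta)=c_1q'u+v_1$, and let $\pi_1$ be the posterior density of $\theta$. Since $Z$ factorizes over $i$,
$$f(\theta):=E_\pi(\tau'v\mid\theta)=\tau_1v_1+f_0(u),$$
where $f_0$ depends only on the other processes.

The density $\pi_1$ is positive a.e. near the origin. Indeed, $D_1$ contains finitely many points, none with $z=0$, and for small $w$ the factor of $Z(w)$ from outside $D_1$ is a.s. positive.

Add finitely many independent points to a Poisson process, with laws absolutely continuous with respect to its intensity. The resulting law is absolutely continuous with respect to the original one, by the multivariate Mecke equation [Last and Penrose (2017), Chapter 4]. Hence almost every realization has the following property. For each number of added points, and for almost all $(q_j,z_j)$ with $z_j>0$,
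$$\operatorname{Cov}\{e'u,f(\theta)\}=0\quad\text{under the density proportional to }\pi_1(\theta)\prod_j\varphi_1\{z_j-s(q_j,\theta)\}. \tag{A.7}$$
Fix such a realization.

Take $N\ge5$, with $Na<-3$ if $a<0$. Choose $Q$-typical marks $q_1,\dots,q_{2N}$ and write $s_j=s(q_j,\cdot)$. No three marks are collinear, by Proposition A.1. We label them so that a line separates the first $N$ from the others. Let $\mathcal O$ be the set of pairs $(\theta,\theta^*)$ such that
$$s_j(\theta)>s_j(\theta^*)>0\quad(j\le N),\qquad s_j(\theta^*)>s_j(\theta)>0\quad(j>N).$$
This is a nonempty open cone. We shall prove that
$$e'(u-u^*)\{f(\theta)-f(\theta^*)\}\,\pi_1(\theta)\pi_1(\theta^*)=0\quad\text{a.e. on }\mathcal O. \tag{A.8}$$
This is a contradiction, because $\pi_1>0$ near the origin and $f$ is strictly monotone in $v_1$.

*The case $a\ge0$.* Let $\Xi$ be the finite signed measure on $\mathbb R^6$ whose density is the left side of (A.8). Put
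$$Y_{q,z}=\varphi_1\{z-s(q,\theta)\}\,\varphi_1\{z-s(q,\theta^*)\}.$$
Statement (A.7) says that $\int\prod_jY_{q_j,z_j}\,d\Xi=0$. By dominated convergence this holds for all $q_j$ in the support of $Q$ and all $z_j>0$, repetitions included.

We have $Y_{q,z}\le C(1+|\theta|^{2a}+|\theta^*|^{2a})$ and $2a<\kappa$. By (A.4), we may suppose that these variables have all exponential moments under $|\Xi|$. The Fourier transform of the image of $\Xi$ under any finite set of them is then entire, and all its Taylor coefficients vanish. Thus $\Xi$ vanishes on the $\sigma$-field that they generate.

This $\sigma$-field makes $M_j=\max\{s_j(\theta),s_j(\theta^*),0\}$ measurable. For $a>0$, $M_j$ is the last positive zero of $z\mapsto Y_{q_j,z}$, or zero if there is none. For $a=0$, it is the point after which this function equals $(A_1^+)^2$.

Suppose that another pair has the same vector $M=(M_j)_{j\le2N}$ as $(\theta,\theta^*)\in\mathcal O$. One of its two members attains the maximum at three of the first $N$ marks. These marks are not collinear, so that member is $\theta$. In the same way one member is $\theta^*$.

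For compact $B\subset\mathcal O$, the set $M^{-1}\{M(B)\}$ is therefore the disjoint union of $B$ and its image under interchange of $\theta$ and $\theta^*$. Since $\Xi$ is symmetric, $2\Xi(B)=0$. This proves (A.8).

*The case $a<0$.* For $r\ge0$, $x\in\mathbb R^3$ and positive numbers $\zeta_j$, put
$$F_r(x)=\prod_{j\le N}\varphi_1\{r\zeta_j+s_j(x)\},\qquad F_r^*(x)=\prod_{j>N}\varphi_1\{r\zeta_j+s_j(x)\}.$$
By Fubini's theorem we can choose the $\zeta_j$ with two properties. First, no four of the planes $\zeta_j+s_j=0$ meet. Second, along a sequence $r\downarrow0$ and for almost all $(\theta,\theta^*)\in\mathcal O$, (A.7) holds for the density proportional to
$$x\mapsto\pi_1(x)F_r(\theta-x)F_r^*(\theta^*-x).$$

Any three of the linear forms $s_j$ are independent and $a>-1$, so $F_1$ is locally integrable. On a shell $R\le|x|\le2R$, at most two of the $|s_j(x)|$ are smaller than $bR$ at any point. The integral of $F_1$ over the shell is therefore $O(R^{3+Na})$. Hence $I=\int F_1$ is finite and positive, and so is $I^*=\int F_1^*$.

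Since $F_r(x)=r^{Na}F_1(x/r)$, the function $r^{-Na-3}F_r$ is $I$ times an approximate identity. The shell bound and continuity of translation in $L_1$ also give $F_r\to F_0$ in $L_1$ outside every neighborhood of the origin. The same statements hold for $F_r^*$.

It follows that, for integrable $\Phi$ and $\rho>0$,
$$r^{-Na-3}\int F_r(\theta-x)F_r^*(\theta^*-x)\Phi(x)\,dx\ \longrightarrow\ I\,F_0^*(\theta^*-\theta)\Phi(\theta)+I^*F_0(\theta-\theta^*)\Phi(\theta^*)$$
in $L_1$ on $\{|\theta-\theta^*|\ge2\rho\}$. Indeed, the region $|x-\theta^*|\ge\rho$ gives the first term and the region $|x-\theta|\ge\rho$ gives the second. These regions cover $\mathbb R^3$, and their intersection contributes $O(r^{-Na-3})\to0$.

Apply this to $\pi_1$ times each of $1$, $e'u$, $f$ and $e'u\,f$, and pass to an a.e. convergent subsequence. The covariance in (A.7) then vanishes for a measure concentrated on $\theta$ and $\theta^*$, with weights
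$$I\,F_0^*(\theta^*-\theta)\,\pi_1(\theta)\qquad\text{and}\qquad I^*F_0(\theta-\theta^*)\,\pi_1(\theta^*).$$
Both $F_0(\theta-\theta^*)$ and $F_0^*(\theta^*-\theta)$ are positive on $\mathcal O$. This proves (A.8) and completes the proof. □

PROOF OF THEOREM 3.1: By (3.1), w.h.p.
$$\hat\delta^{-1}(\hat\nu_n-\nu_n)=\int_{|\tilde w+w|\le K}uZ_n(w)\,dw\Big/\int_{|\tilde w+w|\le K}Z_n(w)\,dw .$$
By Proposition A.6, this converges in law to $\hat u(\mathbb R^k)$ under $P^*_{\tilde w}$. By Proposition A.5 it does so under $P_{n,w_n}$, and $\hat\delta/\delta_n\to1$. Since the bounded sequence $w_n$ is arbitrary, the maximal truncated risk over $|w|\le R$ converges to $E[\{e'\hat u(\mathbb R^k)\}^2\wedge4R^2]$. Letting $R\to\infty$ proves (i).

If $g$ is known, then so is $L_0$, which is spanned by $(1,\dots,1)'$ and the vector of leading singularities of $g$. Restrict the integrals in (3.1) to the affine subspace on which $(\tilde c_i+\hat\delta v_i)_{i\le k}\in L_0$. Along family I this subspace is $\tilde w+(\mathbb R^2\times L_0)$. The same argument with $L=L_0$ proves (ii).

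Part (iii) follows from (i) and Theorems 2.1 and 2.2. □
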